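\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\titleformat{\section}[block]{\normalsize\bfseries}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\normalsize\bfseries}{\thesubsection}{0.5em}{}
\numberwithin{equation}{section}
\newcommand{\PAR}[1]{\subsection{#1.}}
\newcommand{\LKh}{\ensuremath{\mathrm{LK}^{\mathrm h}}}
\newcommand{\LKe}{\ensuremath{\mathrm{LK}^{\mathrm h}_{=}}}
\newcommand{\N}{\mathbb N}
\newcommand{\NN}{\mathfrak N}
\newcommand{\dm}{\mathbin{\dot{-}}}
\newcommand{\To}{\Rightarrow}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\ite}[3]{\mathrm{if}\ #1\ \mathrm{then}\ #2\ \mathrm{else}\ #3}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\mono}{\mathrm{mono}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\Row}{\mathrm{Row}}

\title{Skolem functions and the number of sequents\\ in cut-free proofs with equality}
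\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a sequent calculus with Henkin constants and the usual replacement rule for
equality, removing one unary Skolem function from a cut-free proof can increase
the number of sequents non-elementarily, even if the new proof may use arbitrary
cuts. The reason is that large terms can do the work of cuts. Over one fixed
finite set of true universal axioms about natural numbers, and in any language
whose only predicate is equality, a proof of an existential formula with $n$
symbols can be replaced by a cut-free proof with $n^{O(1)}$ sequents.
The cut-free proofs are short in sequents, not in symbols.
\end{abstract}

\section{Introduction}

This paper treats two questions about first-order logic with equality.
The first is a form of Pudl\'ak's Problem~22 \cite{CK}.
\begin{quote}
A formula $B$ has a cut-free proof from $\forall xA[x,f(x)]$, and $f$ occurs
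neither in $A[x,y]$ nor in $B$. How long must a proof of $B$ from
$\forall x\exists yA[x,y]$ be?
\end{quote}
\begin{quote}
An existential formula has a short proof with cuts from finitely many universal
axioms. How long must a cut-free proof from the same axioms be?
\end{quote}
As in Komara \cite{Ko}, the \emph{length} of a proof is the number of its
sequents. We write $2^0_0=0$ and $2^0_{n+1}=2^{2^0_n}$.

Without equality the first question is well understood. Baaz, Hetzl and Weller
\cite{BHW} proved that deskolemization of cut-free LK-proofs is exponential.
Aguilera and Baaz \cite{AB} stated a linear bound under a liberalized
eigenvariable condition. Komara \cite{Ko} proved that in his calculus \LKh,
which has Henkin constants in place of eigenvariables, the length at most
doubles. He also allows a restricted class of cuts. For logic with equality,
Avigad \cite{Av} obtained polynomial elimination from proofs with cuts in
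theories that can code finite functions.

Let \LKe\ be \LKh\ with the two textbook rules for equality, reflexivity and
replacement in atomic formulas. We show that no elementary bound can take the
place of Komara's factor two.
\begin{quote}
\textbf{Theorem A.} {\it In a fixed finite language there are an atomic
semiformula $A[x,y]$ and formulas $B_n$ $(n\ge1)$ with $O(n)$ symbols and the
following properties. The formula $\forall xA[x,f(x)]\to B_n$, where $f$ is new,
has a cut-free \LKe-proof of length $O(n^2)$. Every \LKe-proof of
$\forall x\exists yA\to B_n$, with arbitrary cuts, has length at least
$\frac12\,2^0_n-O(1)$.}
\end{quote}

For the second question, the examples of Statman \cite{St} and Orevkov \cite{Or}
give a tower of exponentials. The method behind Theorem~A shows that one fixed
finite set of axioms makes the tower disappear.
\begin{quote}
\textbf{Theorem B.} {\it There is a finite set $\Theta^*$ of universal formulas
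in a finite language $L_0$ of primitive recursive functions, all true in $\N$,
with the following property. Let $E$ be an existential formula in any extension
of $L_0$ by function symbols and constants. If $\Theta^*\To E$ has an LK-proof
with equality and cuts that has $n$ symbols, then it has a cut-free \LKe-proof
of length $n^{O(1)}$. The polynomial depends neither on $E$ nor on the language.}
\end{quote}
The axioms say nothing about the additional symbols of $E$. Every countably
infinite structure for a language disjoint from $L_0$ expands to a model of
$\Theta^*$. Further universal axioms can be absorbed into $E$, so the theorem
applies to every finite universal extension of $\Theta^*$.

Both theorems depend on counting sequents, and on the fact that one replacement
inference may act deep inside a term. Our cut-free proofs contain terms of
non-elementary size. We make no claim about Problem~22 for the number of symbols,
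or about Komara's question on unrestricted cuts without equality.

Several ingredients are known. The compression of rewriting in
Par.~\ref{rewrite} is a version of Yukami's trick \cite{Yu}. The identity in
Par.~\ref{ladder} is the one by which Goldfarb \cite{Go} encodes multiplication
in second-order unification. Diophantine equations were used by Voda and Komara
\cite{VK} to study Herbrand disjunctions with equality, and by Hrube\v s
\cite{Hr} to obtain proofs with few steps in theories with an induction schema.
Here no such schema is present, and the main task is to obtain induction from
these devices without cuts. The lower bound uses Ramsey colourings as in
finite-variable logic \cite{Mo,HHM}, and prunes formulas in the manner of
Parikh \cite{Pa}.

Section~\ref{s:mot} explains the idea. Sections~\ref{s:lk} and~\ref{s:steps} fix
the calculus and a convenient way of writing short proofs in it, which
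Section~\ref{s:ex} illustrates. Section~\ref{s:ind} contains the central
construction. Theorem~B is proved in Section~\ref{s:cut} and Theorem~A,
independently of it, in Section~\ref{s:sk}.

\section{How terms can replace cuts: motivation behind the construction}
\label{s:mot}

Suppose that $I(0)$ holds and $I(2^\ell)$ fails. We would like a term $w$ for
which $I(w)$ holds and $I(w+1)$ fails. A single instance of the induction step
would then suffice. Binary search finds $w$ in $\ell$ rounds, and it can be
written out as a term with conditionals. Its correctness is again an induction,
but only up to $\ell$. Repeating this reduction $r$ times disposes of a tower of
height about $r$. The search terms thus play the part that the
Gentzen--Solovay cut formulas play in the usual short proofs
(see \cite{Pu}).

To speak about the $x$-th round of a search we need a term $G(x)$ that obeys a
recursion equation for variable $x$. We unfold the recursion $N$ times, for a
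very large $N$. One replacement inference then yields the recursion equation at
every $x$ with $p^N(x)=0$, where $p$ is the predecessor.

The difficulty is that a short proof cannot count the symbols $p$ in $p^N$. For
all it knows, this term might subtract only a small number. We exclude this by
choosing exponents that solve a Diophantine system with no small solution. If
the corresponding powers of $p$ all subtracted small numbers, the induction
already available would show that those numbers solve the system too. Induction
and recursion therefore extend each other, one exponential at a time.

\section{Sequent calculus \LKe}
\label{s:lk}

\PAR{Syntax}
We use the terminology of \cite{Ko}. Semiterms and semiformulas may have free
variables, while terms and formulas are closed. The sign $\equiv$ denotes
syntactic identity. Every formula $QxA$ has its own Henkin constant $c_{QxA}$.
These constants have natural numbers as ranks, and those occurring in $QxA$ have
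smaller rank than $c_{QxA}$. The formulas in Theorems A and~B contain no Henkin
constants. Universal and existential formulas are prenex.

\PAR{Inference rules}
The calculus \LKh\ has the axioms and propositional rules of \textbf{G3c}
\cite{TS}, the cut rule, and the weak and strong quantifier rules
\[
\frac{\Gamma\To\Delta,\exists xA,A[t]}{\Gamma\To\Delta,\exists xA},\quad
\frac{A[t],\forall xA,\Gamma\To\Delta}{\forall xA,\Gamma\To\Delta},\quad
\frac{A[c_{\exists xA}],\Gamma\To\Delta}{\exists xA,\Gamma\To\Delta},\quad
\frac{\Gamma\To\Delta,A[c_{\forall xA}]}{\Gamma\To\Delta,\forall xA}.
\]
There is no eigenvariable condition. For \LKe\ we add the equality rules of
\cite{TS}:
\[
\frac{t=t,\Gamma\To\Delta}{\Gamma\To\Delta}\ \mathrm{Ref},\qquad
\frac{u=v,B[u],B[v],\Gamma\To\Delta}{u=v,B[u],\Gamma\To\Delta}\ \mathrm{Rep}
\quad(B[x]\text{ atomic}).
\]
Proofs are trees. Weakening does not change their length. The cut-free part is
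complete for logic with equality \cite{TS}. We need this only for sequents of
quantifier-free formulas and universal antecedent formulas, whose cut-free
proofs use no strong rules.

\section{Arithmetical derivations}
\label{s:steps}

\PAR{The language $L_0$}
The finite language $L_0$ has equality as its only predicate. Its other symbols
denote primitive recursive functions. They include $0$, the successor $s$, the
predecessor $p$, the operations $+$, $\cdot$, $\dm$, $2^x$, quotient and
remainder, the identity function $|x|$, the conditional, pairing with
projections, and characteristic functions for $=$, $<$ and the connectives.
We fix a bijective coding of finite lists by numbers and include the usual list
operations, among them the length $\len(z)$, the entry $z[i]$ and the initial
segment $z\res i$. Missing entries are read as $0$. A few more functions will be
named where they are used. We write $\bar k$ for $s^k(0)$ and $1$ for $s(0)$.

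The language also contains the function
\[
\ell(0)=8,\qquad \ell(k+1)=2^{\ell(k)/2}.
\]
Thus $\ell(k+1)^2=2^{\ell(k)}$, and $\ell(k)\ge4\cdot2^0_k$ by induction.
We abbreviate the term $\ell(\bar k)$ by $\ell_k$.

\PAR{Sound formulas and statements}
For a set $X$ disjoint from $\N$, let $\NN_X$ be the $L_0$-structure on
$\N\cup X$ in which every function reads the elements of $X$ as $0$. A universal
$L_0$-formula is \emph{sound} if it is true in every $\NN_X$. The extra elements
matter only in Section~\ref{s:sk}.

A semiterm in any extension of $L_0$ is \emph{numeric} if it is a variable or
its outermost symbol belongs to $L_0$. A \emph{statement} is a Boolean
combination of equations and inequalities between numeric terms. We also allow
statements $I(x)$ with variables, for which numeric terms will be substituted.
Inside proofs, a statement other than an equation stands for the equation
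$\chi=1$, where $\chi$ is its characteristic term.

\PAR{Schemes, steps and derivations}
A \emph{scheme} is an inference from finitely many equations to an equation,
written in $L_0$ with additional function letters, possibly nullary. It is
\emph{valid} if it preserves truth in $\N$ under every interpretation of the
letters. A \emph{step} is obtained from a valid scheme by substituting numeric
semiterms for the letters. A \emph{derivation} is a sequence of equations, each
of which has the form $t=t$ or follows from earlier ones by a step. We count an
equation $t=t$ as a step too.

Only finitely many schemes are used in this paper, and we regard them as fixed.
We shall not list them. An argument about natural numbers is a single step if
it involves a bounded number of terms and treats the large semiterms as unknown
functions. Any further information about a large semiterm must come from an
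earlier step or from a syntactic identity. Such identities are marked
by~$\equiv$, and they enter as premises $t=t$.

\PAR{Simulation lemma}
\label{sim}
{\it There are a finite set $\Theta$ of sound formulas and a constant $b$ with
the following property. Let $\Pi$ consist of the equations of a derivation with
$n$ steps. If $\Pi,\Theta,\Gamma\To\Delta$ has a cut-free proof of length $l$,
then $\Theta,\Gamma\To\Delta$ has a cut-free proof of length at most $l+bn$.}

\begin{proof}
Put into $\Theta$ the formulas $\neg\,0=1$ and
$\forall u\forall v(u=v\to u=v)$, and $\forall\vec x\,|g(\vec x)|=g(\vec x)$ for
each $g\in L_0$. Also put in the defining properties of the characteristic
functions, such as
$\forall u\forall v(\mathrm{eq}(u,v)=1\leftrightarrow|u|=|v|)$. By the second
formula, a cut on an equation can be replaced by two L$\forall$-inferences and
one L$\to$-inference. So we can add the equations of $\Pi$ to the antecedent one
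at a time, provided that each step has a cut-free proof of bounded length.

Consider a valid scheme with premises $\vec e$ and conclusion $e$. We apply
Ackermann's reduction \cite{Ac}. Let $u_1,\dots,u_m$ be the subterms of the
scheme that begin with a letter. Let ${}^\flat$ replace the outermost of these by
the corresponding variables $v_1,\dots,v_m$. Let $\gamma$ be the conjunction of
all equations $|v_i|=v_i$ and of all implications
$\vec a^{\,\flat}=\vec b^{\,\flat}\to v_i=v_j$ with $u_i\equiv F(\vec a)$ and
$u_j\equiv F(\vec b)$. Add to $\Theta$ the formula
\[
\theta\equiv\forall\vec v\,\bigl(\gamma\wedge\textstyle\bigwedge\vec e^{\,\flat}\to e^\flat\bigr).
\]
It is sound, because values that satisfy $\gamma$ are numbers and extend to an
interpretation of the letters.

The sequent $\theta,|u_1|=u_1,\dots,|u_m|=u_m,\vec e\To e$ is logically valid.
Fix a cut-free proof of it. Substitution of semiterms for the letters preserves
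every inference of this proof. In particular it preserves Rep, whose semiformula
$B[x]$ may be of any size. The $u_i$ become numeric terms, so each equation
$|u_i|=u_i$ becomes an instance of a member of $\Theta$.
\end{proof}

\section{Examples of derivations}
\label{s:ex}

\PAR{Example \textnormal{(Numerals)}}
\label{num}
For a numeric term $u$, the equation $p^r(u)=u\dm\bar r$ has a derivation with
$r+1$ steps. It uses the scheme that infers $p(v)=u\dm s(y)$ from $v=u\dm y$.
Similarly, for $k\le r$ the statement $\bar k\le\bar r$ takes $O(r)$ steps.

\PAR{Example \textnormal{(Rewriting)}}
\label{rewrite}
Let $u,v,t_0,\dots,t_n$ be numeric terms, where each $t_{i+1}$ arises from $t_i$
by replacing some occurrences of $u$ by $v$. Then $t_n=t_0$ follows from $u=v$ in
two steps, however large $n$ is.

To see this, write $t_i\equiv T_i(u)$ and $t_{i+1}\equiv T_i(v)$. Put
$\delta(x)\equiv(x\dm t_0)+(t_0\dm x)$ and
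\[
S(x,z)\equiv\delta(T_{n-1}(x))+\bigl(\dots+(\delta(T_0(x))+z)\dots\bigr).
\]
Then $S(v,\delta(t_0)+0)\equiv\delta(t_n)+S(u,0)$. If $u=v$, the left side equals
$S(u,0)$, whatever function $S$ denotes. Hence $\delta(t_n)=0$. In particular
\begin{equation}\label{zero}
p^n(0)=0
\end{equation}
has a derivation with a number of steps independent of $n$.

\PAR{Example \textnormal{(Ladders)}}
\label{ladder}
Let $C(\vec x,z)$ be a numeric semiterm, let $\sigma(\vec x)$ be a tuple of
numeric semiterms as long as $\vec x$, and let $a\ge1$. The \emph{ladder} with
$a$ rungs $C$ along $\sigma$ is
\[
H(\vec x,z)\equiv
C\bigl(\vec x,C(\sigma(\vec x),\dots C(\sigma^{a-1}(\vec x),z)\dots)\bigr).
\]
The ladder with $a+1$ rungs can be split after the first rung or before the
last. This gives
\begin{equation}\label{shift}
C\bigl(\vec x,H(\sigma(\vec x),z)\bigr)\equiv
H\bigl(\vec x,C(\sigma^a(\vec x),z)\bigr).
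\end{equation}

\section{Induction and recursion without cuts}
\label{s:ind}

\PAR{A system with only large solutions}
By the Davis--Putnam--Robinson--Matiyasevich theorem, every computably
enumerable relation on positive integers is Diophantine over the positive
integers \cite{Da}. Apply this to the graph of $\ell$ and introduce unknowns for
subexpressions. We obtain a fixed finite system $\mathcal D$ of equations
\[
y_i=1,\qquad y_i+y_j=y_h,\qquad y_i\cdot y_j=y_h
\]
in unknowns $y_0,y_1,\dots$ with two properties. Every solution in positive
integers satisfies $y_1=\ell(y_0)$. For every $r\ge1$ there is such a solution
with $y_0=r$.

For the rest of this section fix $r\ge1$ and a positive solution $(a_i)$ with
$a_0=r$. Let $N=\max_ia_i$, and put
\[
P_i(x)\equiv p^{a_i}(x),\qquad P(x)\equiv p^N(x).
\]
Let $Z_k$ be the statement $P(\ell_k)=0$. All constants hidden in $O(\cdot)$ are
absolute.

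\PAR{Definition}
An \emph{induction statement of level $k$} for a statement $I(x)$ and a numeric
term $t$ has the form
\begin{equation}\label{ind}
t\le\ell_k^2\wedge I(0)\wedge\bigl(w<t\wedge I(w)\to I(s(w))\bigr)\to I(t),
\end{equation}
where $w$ is a numeric term. By a \emph{call of level $k$} we mean that we choose
$I$ and $t$ and are given \eqref{ind} for some $w$ over which we have no
control. The next three lemmas use calls as a resource. Theorem~\ref{tab} will
replace them by derivations.

\PAR{Recursion lemma}
\label{rec}
{\it For every numeric semiterm $F(x,z)$ and numeric term $c$ there is a numeric
semiterm $G(x)$ with the following property. For every statement $J(x,z)$, one
call of level $k$ and $O(1)$ steps lead from $Z_k$ to a statement}
\[
J(0,c)\wedge\Bigl(w<\ell_k\wedge J(w,G(w))\to J\bigl(s(w),F(w,G(w))\bigr)\Bigr)
\to J(\ell_k,G(\ell_k)).
\]

\begin{proof}
Let $C(x,z)\equiv\ite{x=0}{c}{F(p(x),z)}$. Let $H$ be the ladder with $N$ rungs
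$C$ along $p$, and put $G(x)\equiv H(x,c)$. For any numeric term $j$,
\eqref{shift} gives
\[
C(j,G(p(j)))\equiv H(j,C(P(j),c)).
\]
If $P(j)=0$, then $C(P(j),c)=c$, so the right side equals $G(j)$. Thus we derive
\begin{equation}\label{receq}
P(j)=0\to G(j)=C(j,G(p(j))).
\end{equation}

Make the call with $t\equiv\ell_k$ and
$I(x)\equiv\bigl(P(x)=0\to J(x,G(x))\bigr)$. Let $w$ be the term it returns, and
assume the antecedent of the required statement. Then $I(0)$ holds by
\eqref{receq}. Suppose that $w<\ell_k$, $I(w)$ and $P(s(w))=0$. Then
\[
P(w)=P(p(s(w)))\equiv p(P(s(w)))=0,
\]
so $J(w,G(w))$ holds. By \eqref{receq} we have $G(s(w))=F(w,G(w))$, and
$J(s(w),G(s(w)))$ follows. This verifies the induction step at $w$. Hence
$I(\ell_k)$ holds, and $Z_k$ gives the conclusion.
\end{proof}

\PAR{Search lemma}
\label{search}
{\it For every $I(x)$ and $t$, an induction statement of level $k+1$ is obtained
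from $Z_k$ by one call of level $k$ and $O(1)$ steps.}

\begin{proof}
Apply Lemma~\ref{rec} to binary search. Write $a,b$ for the components of $z$
and $\mu$ for $\lfloor(a+b)/2\rfloor$, and put
\begin{gather*}
c\equiv\langle0,t\rangle,\qquad
F(x,z)\equiv\ite{I(\mu)}{\langle\mu,b\rangle}{\langle a,\mu\rangle},\\
J(x,z)\equiv I(a)\wedge\neg I(b)\wedge a<b\le t\wedge b\dm a\le2^{\ell_k\dm x}.
\end{gather*}
Assume $t\le\ell_{k+1}^2=2^{\ell_k}$, $I(0)$ and $\neg I(t)$. Then $J(0,c)$
holds. For $x<\ell_k$, the statement $J(x,z)$ implies $J(s(x),F(x,z))$, whatever
$I$ means. Indeed, an interval of length $1$ is kept and a longer one is halved.
Therefore $J(\ell_k,G(\ell_k))$ holds. The first component $w$ of $G(\ell_k)$
then satisfies $w<t$, $I(w)$ and $\neg I(s(w))$. This proves \eqref{ind} at
level $k+1$.
\end{proof}

\PAR{Length lemma}
\label{length}
{\it For $k\le r$, the statement $Z_k$ is obtained by $O(1)$ calls of level $k$
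and $O(r)$ steps.}

\begin{proof}
Put $R\equiv\ell_k^2$ and $m_i\equiv R\dm P_i(R)$. The term $m_i$ is the amount
that $P_i$ appears to subtract. We first show that, for any numeric term $u$,
two calls and $O(1)$ steps give
\begin{equation}\label{lin}
u\le R\to P_i(u)=u\dm m_i.
\end{equation}
Let $I(x)$ be $P_i(R\dm x)=P_i(R)\dm x$. Its base case is immediate. Its step
follows from $P_i(p(v))\equiv p(P_i(v))$, where $v\equiv R\dm w$. The call with
$t\equiv R$ and \eqref{zero} give $P_i(R)\le R$. The call with $t\equiv R\dm u$
then gives \eqref{lin}.

From now on we argue under the hypothesis $P(\ell_k)\ne0$ and seek a
contradiction. We have $P_i(1)\equiv p^{a_i-1}(p(1))=0$ by \eqref{zero}. Since
$P(\ell_k)\equiv p^{N-a_i}(P_i(\ell_k))$, the hypothesis and \eqref{zero} give
$P_i(\ell_k)\ne0$. By \eqref{lin},
\begin{equation}\label{small}
1\le m_i<\ell_k\qquad\text{for all }i.
\end{equation}
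Example~\ref{num} gives $m_0=\min(\bar r,R)$, and so $m_0=\bar r$. We claim that
the $m_i$ satisfy each equation of $\mathcal D$.

\emph{Case} $y_i=1$. Here $P_i(R)\equiv p(R)$, so $m_i=1$.

\emph{Case} $y_i+y_j=y_h$. Here $P_h(R)\equiv P_i(P_j(R))$. Since
$m_i+m_j<2\ell_k\le R$, \eqref{lin} gives $m_h=m_i+m_j$.

\emph{Case} $y_i\cdot y_j=y_h$. Let
\[
C(u,v,z)\equiv\ite{v=u\cdot m_j}{z}{0},
\]
and let $H$ be the ladder with $a_i$ rungs $C$ along $(p(u),P_j(v))$. Since
$a_h=a_ia_j$, identity \eqref{shift} reads
\begin{equation}\label{mult}
C\bigl(u,v,H(p(u),P_j(v),z)\bigr)\equiv H\bigl(u,v,C(P_i(u),P_h(v),z)\bigr).
\end{equation}
Let $K(x)$ be the statement
\[
H(x,x\cdot m_j,0)=0\ \wedge\ H(x,x\cdot m_j,1)=1.
\]
For $z\in\{0,1\}$, the term $H(0,0,z)$ rewrites to $z$, first by $p(0)=0$ and
then by $C(0,0,z)=z$. By Example~\ref{rewrite}, $K(0)$ takes $O(1)$ steps.

Next, for any numeric term $w$ we derive
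\begin{equation}\label{kstep}
w<\ell_k\wedge K(w)\ \to\ K(s(w))\wedge P_h(s(w)\cdot m_j)=P_i(s(w))\cdot m_j.
\end{equation}
Put $u\equiv s(w)$ and $v\equiv u\cdot m_j$, and assume the antecedent. Then
$v\le R$, so $P_j(v)=w\cdot m_j$ by \eqref{lin}. For $z\in\{0,1\}$, the left side
of \eqref{mult} therefore equals $z$. So the right side takes different values at
$z=0$ and $z=1$, and the test in $C(P_i(u),P_h(v),z)$ must succeed. That is,
$P_h(v)=P_i(u)\cdot m_j$. The right side is then $H(u,v,z)$, which gives $K(u)$.
This proves \eqref{kstep}.

One call and \eqref{kstep} yield $K(\ell_k\dm1)$. A second use of \eqref{kstep}
yields $P_h(\ell_k\cdot m_j)=P_i(\ell_k)\cdot m_j$. By \eqref{lin} and
\eqref{small} this says
\[
\ell_k\cdot m_j\dm m_h=(\ell_k\dm m_i)\cdot m_j>0.
\]
Hence $m_h=m_i\cdot m_j$, and the claim is proved.

So $(m_i)$ is a positive solution of $\mathcal D$ with $m_0=\bar r$. It follows
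in one step that $m_1=\ell_r$. Since $\bar k\le\bar r$, this contradicts
\eqref{small}. The system $\mathcal D$ is fixed, so we have made $O(1)$ calls.
Only the uses of Example~\ref{num} need more than $O(1)$ steps.
\end{proof}

\PAR{Tabulation theorem}
\label{tab}
{\it For every $r\ge1$ and every numeric semiterm $\Phi(x,z)$, in any extension
of $L_0$, there is a numeric term $T$ with the following property. For every
numeric term $i$, the statement
\[
\len(T)=\ell_r\ \wedge\ \bigl(i<\ell_r\to T[i]=\Phi(i,T\res i)\bigr)
\]
has a derivation with $O(r^2)$ steps. The bound does not depend on $\Phi$ or $i$,
and $i$ may contain $T$.}

\begin{proof}
An induction statement of level $0$ takes one step. Since $\ell_0^2=64$, we can
let $w$ be the nested conditional that returns the first $x<64$ with
$\neg I(s(x))$, or $0$ if there is none.

By Lemma~\ref{search} and induction on $k$, each call of level $k$ can be
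replaced by $O(k+1)$ steps from $Z_0,\dots,Z_{k-1}$. The bound is linear because
that lemma makes only one call. By Lemma~\ref{length}, $Z_k$ then follows from
$Z_0,\dots,Z_{k-1}$ in $O(r)$ steps. Earlier members of a derivation can be
reused, so $Z_0,\dots,Z_r$ take $O(r^2)$ steps altogether.

Apply Lemma~\ref{rec} with $k=r$. Let $c$ be the empty list, let $F(x,z)$ append
$\Phi(x,z)$ to $z$, and put $T\equiv G(\ell_r)$. This term does not depend on
$i$. Given $i$, take
\[
J(x,z)\equiv\len(z)=x\wedge\bigl(i<x\to z[i]=\Phi(i,z\res i)\bigr).
\]
Both $J(0,c)$ and $J(x,z)\to J(s(x),F(x,z))$ hold whatever function $\Phi$
denotes. So we obtain $J(\ell_r,T)$ in $O(r)$ further steps.
\end{proof}

\section{Cut elimination}
\label{s:cut}

Let $\Theta^*$ be $\Theta$ together with $\forall x\,|x|=x$. This axiom supplies
the equations $|u_i|=u_i$ in the proof of Lemma~\ref{sim} for arbitrary terms.
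In this section, therefore, every semiterm counts as numeric. Equality is the
only predicate.

We use the quantitative form of Herbrand's theorem (see \cite{Pu,KP}). There is
a constant $c$ for which the following holds. If $\exists\vec xM$, with $M$
quantifier-free, has an LK-proof with equality and cuts that has $n\ge2$ symbols,
then every structure satisfies some instance $M[\vec t\,]$ whose terms have depth
at most $2^0_{n^c}$. The terms can be built from $0$ and the function symbols
and constants of $M$.

\PAR{Rows and certificates}
Let $E\equiv\exists x_0\dots\exists x_{m-1}M$. By adding vacuous quantifiers we
may assume that $m$ is at least every arity in $M$. Let $t_0,\dots,t_{d-1}$ list
first the variables $x_j$, then the semiterms $g(x_0,\dots,x_{k-1})$ for $g=0$
and for each function symbol or constant $g$ of $M$, and then all subsemiterms
of $M$.

We think of a list $\rho$ as a \emph{row} that assigns the value $\rho[j]$ to
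$t_j$. Rows $\rho,\rho'$ are \emph{coherent} if
\[
\alpha[i_1]=\beta[j_1]\wedge\dots\wedge\alpha[i_k]=\beta[j_k]\to\alpha[i]=\beta[j]
\]
whenever $\alpha,\beta\in\{\rho,\rho'\}$, $t_i\equiv g(t_{i_1},\dots,t_{i_k})$
and $t_j\equiv g(t_{j_1},\dots,t_{j_k})$. Let $\varphi_E(u,\rho,\rho')$ be the
following condition on three lists.
\begin{quote}
If the first $m$ entries of $\rho$ and $u$ agree, and $\rho,\rho'$ are coherent,
then $M$ is true when each $t_j$ is read as $\rho[j]$.
\end{quote}
This is a Boolean combination of polynomially many equations between entries. It
is computed by a straight-line stack program of polynomial size over a fixed set
of instructions: push one of the three lists, apply head, tail, the equality
test or a connective, and stop.

A \emph{certificate} for $E$ is a string over a fixed alphabet consisting of this
program, the formula $E$ and an LK-proof of $E$. If the proof has $n$ symbols,
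the string is padded to length at least $n^{c'}$, for a sufficiently large
constant $c'$. A fixed one-tape Turing machine recognizes certificates in
polynomial time.

\PAR{Lemma}
\label{herb}
{\it There are primitive recursive functions $Q,W,W'$ with the following
property. Let $\pi$ be a certificate for $E$ of length $r$, and let $z$ be any
list of length $\ell(r)$. Then $i=W(\pi,z)$ and $i'=W'(\pi,z)$ are less than
$\ell(r)$, and $\varphi_E(Q(\pi,z\res i),z[i],z[i'])$ is true.}

\begin{proof}
We regard $Q(\pi,z\res i)$ as the $i$-th query and the row $z[i]$ as its answer.
Let $D=2^0_{n^c}$. The queries come in $D+2$ rounds. Each round asks all
$m$-tuples of numbers that are $0$ or occur among the first $d$ entries of an
answer from an earlier round. The number of queries is at most doubly exponential
in $Dn^{O(1)}$. By the choice of $c'$ it is at most $\ell(r)$.

If some answer does not begin with its query, let $i=i'$ be its index. If two
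answers, possibly the same, are not coherent, let $i,i'$ be their indices. In both
cases $\varphi_E$ is vacuously true.

Otherwise the answers define partial functions on $\N$ for the symbols concerned.
Extend them to total functions. In the resulting structure, each answer lists the
true values of the $t_j$ at its query. After round $e+1$, the values of all terms
of depth at most $e$ have appeared. By Herbrand's theorem some query of the last
round satisfies $M$. Let $i=i'$ be its index.
\end{proof}

\PAR{Cut elimination theorem \textnormal{(Theorem B)}}
{\it Let $E_0$ be an existential formula in an extension of $L_0$ by function
symbols and constants. If $\Theta^*\To E_0$ has an LK-proof with equality and
cuts that has $n$ symbols, then it has a cut-free \LKe-proof of length
$n^{O(1)}$.}

\begin{proof}
Let $E_0\equiv\exists\vec xM_0$, and let $\theta[\vec y]$ be the conjunction of
the matrices of $\Theta^*$, with variables renamed apart. Put
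$M\equiv\theta\to M_0$ and $E\equiv\exists\vec x\exists\vec yM$. Then $E$ has a
proof of polynomial size, and hence a certificate of length $r=n^{O(1)}$. Let
$\bar\pi$ be the term that lists the symbols of this certificate.

We derive $\len(\bar\pi)=\bar r$ with one step per symbol. We also derive that the
Turing machine accepts $\bar\pi$. For this, represent a configuration by a state
and two lists, and use a function of $L_0$ that gives the configuration at a given
time. There is one scheme for each kind of transition, and one step for each
transition of the run.

Let $\Row(u)$ be the semiterm that lists the $d$ semiterms
$t_j(u[0],\dots,u[m-1])$, where the entries $u[j]$ are written with head and tail.
Apply Theorem~\ref{tab} to $\Phi(x,z)\equiv\Row(Q(\bar\pi,z))$, and let $T$ be the
term it provides. Put
\[
i\equiv W(\bar\pi,T),\quad i'\equiv W'(\bar\pi,T),\quad
u\equiv Q(\bar\pi,T\res i),\quad u'\equiv Q(\bar\pi,T\res i').
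\]
Lemma~\ref{herb} is a single valid scheme, in which $\varphi_E$ is expressed by a
function of $L_0$ that runs the stack program in $\pi$. Together with
Theorem~\ref{tab} for $i$ and $i'$, it shows that this program returns $1$ on
$u,\Row(u),\Row(u')$. Execute the program symbolically, one step per instruction.
This yields the statement $\varphi_E$, written out with the terms
$u[j]$, $t_j(u[0],\dots)$ and $t_j(u'[0],\dots)$ as entries.

The agreement conditions in its antecedent now have the form $t=t$. Each
coherence condition is derived by replacing one argument of $g$ at a time. So
after polynomially many steps we have $\chi_{M'}=1$, where
$M'\equiv M[u[0],\dots,u[m-1]]$ and $\chi_B$ is the characteristic term of $B$.

For every quantifier-free formula $B$, the sequents
\[
\Theta^*,\chi_B=1\To B\qquad\text{and}\qquad\Theta^*,B\To\chi_B=1
\]
have cut-free proofs whose length is linear in the number of atoms and
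connectives of $B$. This follows by induction on $B$. Decompose $B$, simulate cuts
on the equations $\chi_{B'}=1$ for its immediate subformulas $B'$, and use the
defining property of the connective. For each $B'$, one of the two inductive
proofs is used, and only once.

Thus $\Theta^*,\chi_{M'}=1,\theta'\To M_0'$ has a cut-free proof of polynomial
length, where $M'\equiv\theta'\to M_0'$. Splitting the conjunction $\theta'$ does
not increase the length. Weak quantifier inferences then give
$\Theta^*,\chi_{M'}=1\To E_0$, and Lemma~\ref{sim} removes the equation.
\end{proof}

\section{Eliminating Skolem functions}
\label{s:sk}

We return to $\Theta$, without the axiom $\forall x\,|x|=x$. The Skolem function
will choose elements on which the coding functions of $L_0$ are useless.

\PAR{The formulas}
Add to $L_0$ a unary function symbol $\lab$ and a binary function symbol $\col$.
Let $\mono(K,i,j,k,a,b,c)$ be the function of $L_0$ that equals $1$ if $0<i<j<k$
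and $a,b,c$ are congruent modulo $K$, and equals $0$ otherwise. Put
\begin{align*}
A[x,y]&\equiv\lab(y)=s(x),\\
U_n&\equiv\forall x\forall y\forall z\
\mono\bigl(\ell_n,\lab(x),\lab(y),\lab(z),\\
&\hspace{9em}|\col(x,y)|,|\col(y,z)|,|\col(x,z)|\bigr)=0,\\
B_n&\equiv\neg\bigl(\textstyle\bigwedge\Theta\wedge U_n\bigr).
\end{align*}
So $\forall x\exists yA$ says that every positive label occurs. The formula $U_n$
says that pairs are coloured with $\ell(n)$ colours, and that no triangle with
increasing positive labels is monochromatic. The formulas $B_n$ differ only in
the numeral $\bar n$. Theorem~A is the conjunction of Theorems~\ref{upper}
and~\ref{lower}.

\PAR{Theorem \textnormal{(Upper bound)}}
\label{upper}
{\it For $n\ge1$, the formula $\forall xA[x,f(x)]\to B_n$ has a cut-free
\LKe-proof of length $O(n^2)$.}

\begin{proof}
Let $K=\ell(n)\ge16$ and $h=\ell(n+2)$. Every colouring of the pairs from a set of
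size $3\cdot K!$ with $K$ colours has a monochromatic triangle \cite{GG}. We have
$3\cdot K!\le K^K\le h$ and $h^2\le\ell(n+3)$. Hence three primitive recursive
functions of $n$ and a list $z$ return numbers $a<b<c<h$ such that
\[
z[ah+b],\qquad z[bh+c],\qquad z[ah+c]
\]
are congruent modulo $K$. We include them in $L_0$.

Put $\Psi(x,y)\equiv|\col(f(x),f(y))|$. Apply Theorem~\ref{tab} with $r=n+3$ and
\[
\Phi(x,z)\equiv\Psi\bigl(\lfloor x/\ell_{n+2}\rfloor,\ x\bmod\ell_{n+2}\bigr).
\]
Let $a,b,c$ now be the terms obtained by applying the three functions to $\bar n$
and $T$. Three uses of the theorem and $O(1)$ further steps give
\[
\mono\bigl(\ell_n,s(a),s(b),s(c),\Psi(a,b),\Psi(b,c),\Psi(a,c)\bigr)=1.
\]
Instantiate $\forall xA[x,f(x)]$ with $a$, $b$ and $c$, and instantiate $U_n$ with
$f(a),f(b),f(c)$. A bounded number of equality inferences gives $0=1$, which
contradicts $\Theta$. By Lemma~\ref{sim}, the sequent
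$\forall xA[x,f(x)],\Theta,U_n\To$ has a cut-free proof of length $O(n^2)$.
Propositional inferences complete the proof.
\end{proof}

\PAR{Charts}
Fix $n$ and let $K=\ell(n)$. A \emph{chart} is a finite set $X$ of \emph{points},
disjoint from $\N$. Each point carries a label in $\N$, each two-element subset
carries a colour less than $K$, and no triangle is monochromatic. We write
$X\subseteq Y$ if the chart $X$ is a restriction of the chart $Y$.

Expand $\NN_X$ by letting $\lab$ and $\col$ return labels and colours, and $0$ at
all other arguments. Then $\Theta$ and $U_n$ are true in $\NN_X$. If
$X\subseteq Y$, then $\NN_X$ is a substructure of $\NN_Y$.

Define $X\Vdash B$ for formulas $B$ with parameters from $\NN_X$ as follows. Atoms
are evaluated in $\NN_X$, and connectives are evaluated classically. We put
$X\Vdash\exists xB$ if there are a chart $X'\supseteq X$ with at most one new
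point and an element $a\in\NN_{X'}$ such that $X'\Vdash B[a]$. The quantifier
$\forall$ is treated as $\neg\exists\neg$. This relation is invariant under
renaming of points. We write $\#X$ for the number of points of $X$.

\PAR{Stability lemma}
\label{stab}
{\it Let $\binom\lambda2\le K$, and let $X\subseteq Y$ be charts. Let $B$ have
quantifier depth at most $d$ and parameters from $\NN_X$. If $\#Y+d\le\lambda$,
then $X\Vdash B$ if and only if $Y\Vdash B$.}

\begin{proof}
We use induction on $B$. Only the case $B\equiv\exists xC$ needs an argument.

Suppose that $Y'$ and $a$ witness $Y\Vdash B$. Let $X'$ be the restriction of $Y'$
to $X$, together with $a$ if $a$ is a point. The induction hypothesis for
$X'\subseteq Y'$ gives $X'\Vdash C[a]$.

Conversely, suppose that $X'$ and $a$ witness $X\Vdash B$. We may assume that
$X'\cap Y=X$. Let $Y'=X'\cup Y$, and give each pair that is still uncoloured a
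colour used nowhere else. There are enough colours because $\#Y'\le\lambda$. A
triangle that contains such a pair is not monochromatic, and every other triangle
lies in $X'$ or in $Y$. So $Y'$ is a chart, and the induction hypothesis gives
$Y'\Vdash C[a]$.
\end{proof}

\PAR{Theorem \textnormal{(Lower bound)}}
\label{lower}
{\it Let $b_0$ be the number of quantifiers in $\forall x\exists yA\to B_n$, which
does not depend on $n$. For $n\ge1$, every \LKe-proof of this formula, with
arbitrary cuts, has more than $\frac12(2^0_n-b_0)$ quantifier inferences.}

\begin{proof}
Suppose that a proof has $q$ quantifier inferences, and put $\lambda=2q+b_0$. We
derive a contradiction from $\binom\lambda2\le K$. This suffices, since then
\[
\lambda>\sqrt K=2^{\ell(n-1)/4}\ge2^0_n.
\]
Any symbols outside our language, other than Henkin constants, are interpreted as
the constant function $0$ or the empty relation.

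We first bound the quantifier depth. The \emph{shape} of a semiformula is what
remains when all semiterms and names of variables are erased. Let $\mathcal S$
consist of the shapes of the principal formulas of the quantifier inferences and
of the quantified subsemiformulas of the endsequent. Obtain $B^\circ$ from $B$ by
replacing with $\top$ each maximal subsemiformula $QxC$ whose shape is not in
$\mathcal S$. The indices of Henkin constants are left unchanged.

This operation commutes with connectives and with substitution of terms. It fixes
the endsequent, and $(QxC)^\circ\equiv QxC^\circ$ for every principal formula
$QxC$ of a quantifier inference. Nested subsemiformulas have different shapes, so
$B^\circ$ has quantifier depth at most $q+b_0$.

Next we interpret the Henkin constants. Those that belong to no strong inference
of the proof get the value $0$. We treat the others in order of increasing rank,
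starting from the empty chart. Let $X$ be the current chart and $c_{QxC}$ the next
constant. All constants in $QxC$ already have values. If $Q$ is $\exists$ and
$X\Vdash\exists xC^\circ$, pass to a chart $X'$ and an element $a$ that witness
this, and give the constant the value $a$. If $Q$ is $\forall$ and
$X\nVdash\forall xC^\circ$, do the same with a counterexample. Otherwise give it
the value $0$. The final chart $Y$ has at most $q$ points, so Lemma~\ref{stab}
applies to every $B^\circ$.

Call a formula $B$ \emph{true} if $Y\Vdash B^\circ$ under this interpretation. The
axioms of the calculus are true. The propositional rules, the equality rules and
the cut rule preserve truth of sequents. The weak quantifier inferences of the
proof preserve it by the definition of $\Vdash$. The strong ones preserve it by
the choice of the constants and Lemma~\ref{stab}. Hence the endsequent is true.

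However, $\Theta$ and $U_n$ are true, because their matrices hold in every chart.
The formula $\forall x\exists yA$ is true as well. Indeed $q+2\le\lambda$, so any
chart with at most $q+1$ points can be extended by a point with a prescribed label,
using fresh colours. Thus the endsequent is false, a contradiction.
\end{proof}

\PAR{Problem 22}
Pudl\'ak asks for a formula $\forall x\exists yA$ that is itself provable. This is
easily arranged. Put
\[
A'[x,y]\equiv\exists zA[x,z]\to A[x,y],\qquad
B_n'\equiv\forall x\exists yA\to B_n.
\]
The formula $\forall x\exists yA'$ is valid. Each of the three instances
$A[t,f(t)]$ used in Theorem~\ref{upper} is obtained from $\forall xA'[x,f(x)]$ and
$\forall x\exists yA$ by a bounded number of inferences without cut. So $B_n'$ has
cut-free proofs of length $O(n^2)$ from $\forall xA'[x,f(x)]$, whereas
Theorem~\ref{lower} applies to all its proofs without that axiom.

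Large terms cannot be avoided in Theorem~\ref{upper}. Consider any finite set of
instances of $\forall xA[x,f(x)]$, $\Theta$ and $U_n$ that contains $m$ distinct
terms beginning with $f$, where $\binom m2\le K$. Evaluate these terms from the
inside out. For each new argument value of $f$, add a point with the required label
and fresh colours. The result is a model of all the instances. So every Herbrand
refutation contains more than $2^0_n$ distinct Skolem terms, although there is one
with only $O(n^2)$ instances.

\section{Conclusion}

Komara's linear elimination of Skolem functions has no elementary counterpart in
\LKe, even for cut-free proofs and one unary function. The cause is the strength of
the replacement rule when only sequents are counted. Over a fixed finite set of
universal axioms, this rule provides the following without cuts:
\begin{itemize}
\item induction and recursion for arbitrary numeric terms up to a tower of height
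$r$, in $O(r^2)$ sequents per use;
\item tables of arbitrary numeric terms over the same range and at the same cost;
\item a simulation of proofs with cuts, with length polynomial in their number of
symbols, for existential formulas whose only predicate is equality, once every
element is declared to be a number.
\end{itemize}

We leave two questions open. Is the length after elimination of a Skolem function
in \LKe\ bounded by a computable function of the original length and the size of
the endsequent? And can the axioms $\Theta^*$, which have only infinite models, be
replaced in Theorem~B by the axioms for a conditional and two distinct constants?

\end{document}
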